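\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Hlo}{H^{\rm lo}}
\newcommand{\Hhi}{H^{\rm hi}}

\begin{document}

\title{Speed-ups and guaranteed throughput in merging networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a line of exponential multi-server queues with blocking, no state-dependent increase of the
rates can lower the throughput. This paper asks how much can be lost when such lines merge into a
tree. The answer is governed by a number $G$, the exit capacity times a connection probability in
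a bond percolation on the tree. For a fixed tree, as the buffer space per server tends to
infinity, every speed-up has throughput at least $G-o(1)$. This is exact in the worst case over
speed-ups, server counts and buffer sizes, provided that at each junction all but at most one of
the incoming lines end in a station with a single input of no larger capacity. For all trees and
all buffer sizes the throughput is at least $G/32$. With $m$ arrival streams, the largest factor
that a speed-up can cost in the large-buffer limit is $4/3$ for $m=2$, and
$(\frac14+o(1))\log_2 m$ as $m\to\infty$.
\end{abstract}

\section{Introduction}

\subsection{Throughput under speed-ups}

The service rates in a queueing model are often only guarantees. Real servers may work faster, at
times and by amounts which depend on the rest of the system. In a linear network this does no
harm. Leskel\"a's flow coupling theorem \cite[Thm 3.1]{Leskela} implies that if the rates of a
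tandem of multi-server queues with blocking are raised in any state-dependent way, then all flow
counting processes increase stochastically. Other topologies are left open in \cite{Leskela}. The
ordering fails as soon as two streams of jobs merge, so we ask a quantitative question:
\emph{how much throughput is a tree of merging lines guaranteed to keep when it is sped up?}

We answer in terms of a percolation value $G$, which is computed from the capacities by a one-line
recursion. In the limit of large waiting rooms $G$ is a lower bound, and under a condition on the
junctions it is the exact worst case (Theorem~\ref{the:Large}). Up to a universal constant it
remains a lower bound for arbitrary waiting rooms and arbitrarily long lines
(Theorem~\ref{the:Arbitrary}). It follows that the worst possible loss grows logarithmically with
the number of arrival streams (Theorem~\ref{the:Price}). The worst cases are taken over speed-ups
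which may depend on the whole network state and have no prescribed upper bound.

Earlier comparison results, obtained by Markov reward or sample path methods (e.g.\
\cite{GlassermanYao,Leskela,Tay,VanDijkVanDerWal}), identify systems in which nothing is lost.
Added capacity is known to be harmful under selfish routing
\cite{ChenDengWang,CohenKelly,Ziedins}, and quick service need not stabilize a multiclass network
\cite{Bramson}. Here there is one class of jobs and no choice of route, and the loss is caused by
blocking alone. We know of no earlier estimate of its size.

\subsection{Motivating example}
\label{sec:Example}

Take two finite queues in series, where jobs are offered to queue~1 at rate $a$, and add a second
stream which is offered directly to queue~2 at rate $b$. Let the total service capacity be
$c>a+b$ at queue~2 and slightly above $a$ at queue~1. If both waiting rooms are large, hardly any
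jobs are rejected, and the throughput is close to $a+b$.

Suppose that queue~1 consists of a great many slow servers, so that it holds far more jobs than
fit in queue~2. Let these servers occasionally work very fast. Their jobs then reach queue~2 in
long bursts, during which queue~2 is full and the second stream is turned away. The bursts carry
$a$ jobs per unit time on average and are served at rate $c$, so they take up a fraction $a/c$ of
the time. Although no server is ever slower than before, the throughput drops to about
\begin{equation}
 \label{eq:Example}
 a+b\Big(1-\frac ac\Big) \ = \ c\,\Big[1-\Big(1-\frac ac\Big)\Big(1-\frac bc\Big)\Big].
\end{equation}

The bracket is the probability that at least one of two independent events occurs. In a larger
tree the same job may take part in a burst at every junction on its route, and iterating
\eqref{eq:Example} produces a percolation probability. The harder task is to show that nothing
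worse can happen, for instance through streams which block each other in turn.

\section{Merging networks}

\subsection{Markov dynamics}

A \emph{merging network} is a finite set $V$ of vertices, where each $v$ has a capacity $c_v>0$
and a successor $p(v)\in V\cup\{0\}$. Here $0$ is the outside world. Exactly one vertex $r$ has
$p(r)=0$, and the \emph{route} $v,p(v),p(p(v)),\dots$ of every vertex leads to $r$. The words
upstream and downstream refer to these routes, and the link from $v$ to $p(v)$ is called
link~$v$. Vertices without predecessors are \emph{sources}, the others are \emph{stations}, and a
station with several predecessors is a \emph{junction}.

A \emph{dimensioning} gives each station $v$ a number $k_v\ge1$ of servers and room for
$s_v\ge k_v$ jobs. The state space is $S=\prod_v\{0,\dots,s_v\}$, the product being over the
stations. A station is \emph{full} if $x_v=s_v$. By convention, sources are always full and $0$
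is never full. A move across link $v$ takes the state $x$ to $T_vx=x-e_v+e_{p(v)}$, where $e_v$
is a unit vector for a station and zero otherwise. The move is \emph{feasible} if $T_vx\in S$.
Its \emph{nominal rate} is
\[
 \alpha_v(x)=c_v\min\{x_v/k_v,1\}\,1(p(v)\text{ is not full}),
\]
where the minimum is read as $1$ when $v$ is a source.

A \emph{speed-up} is any family of rates $\alpha'_v:S\to\R_+$ which vanish on infeasible moves
and satisfy $\alpha'_v\ge\alpha_v$. It is a \emph{server speed-up} if $\alpha'_v=\alpha_v$ for
all sources. The Markov jump process $X$ with rates $\alpha'$ is irreducible. We write
$J_v=\E\alpha'_v(X)$ for its equilibrium flow across link $v$, and $\theta(\alpha')=J_r$ for its
\emph{throughput}. By flow conservation, $J_v$ is the sum of $J_\ell$ over the sources $\ell$
whose routes contain $v$.

\subsection{Percolation value}

Let $\bar c_v$ be the smallest capacity on the route of $v$, including $c_v$. Declare each link
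$v\ne r$ open with probability $\bar c_v/\bar c_{p(v)}$, independently of the others. A vertex is
\emph{wet} if it is a source or can be reached from a source by following open links downstream,
and \emph{dry} otherwise. The \emph{percolation value} of the network is
\[
 G=c_r\pr(r\text{ is wet}).
\]
It does not depend on the dimensioning. With $G_v=\bar c_v\pr(v\text{ is wet})$ we have $G=G_r$,
$G_\ell=\bar c_\ell$ for sources, and
\begin{equation}
 \label{eq:Recursion}
 1-\frac{G_v}{\bar c_v}=\prod_{u:\,p(u)=v}\Big(1-\frac{G_u}{\bar c_v}\Big)
\end{equation}
for stations. In particular $G_v=G_u$ if $u$ is the only predecessor of $v$. For a linear
network, $G$ is thus the smallest capacity.

Replacing $c$ by $\bar c$ does not change $G$, and every speed-up for $c$ is a speed-up for
$\bar c$. In proving lower bounds we may therefore assume that capacities
increase\footnote{Increasing and decreasing are meant in the weak sense.} downstream.

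\subsection{Relays and pushing strategies}

A \emph{relay} is a station $u$ with exactly one predecessor $z$, such that $c_z\le c_u$. A
network is \emph{relayed} if every junction has at most one predecessor which is not a relay. The
network in Sec.~\ref{sec:Example} is relayed. Any network can be made relayed, without changing
$G$, by inserting a station of capacity $c_v$ into each link $v$ that enters a junction.

Harmful speed-ups are most easily described as follows. A \emph{strategy} lets the network run at
its nominal rates, and in addition \emph{pushes} jobs: depending on the past, it may at any time
carry out feasible moves out of stations instantaneously. Moves which are not pushes are called
\emph{spontaneous}. Let $A(t)$ be the number of jobs accepted from the sources up to time $t$. A
\emph{cycle of rate $a$} is a strategy which starts from the empty state, leaves the network
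empty at a fixed time $\tau>0$, and has $\E A(\tau)=a\tau$. Note that $a>0$. The next lemma uses
the linear programming approach to Markov decision processes \cite{Manne}.

\begin{lemma}
\label{lem:Cycle}
If a dimensioned network has a cycle of rate $a$, then the infimum of $\theta(\alpha')$ over its
server speed-ups is at most $a$.
\end{lemma}

\begin{proof}
Let $\lambda(x)$ be the sum of $\alpha_\ell(x)$ over the sources. Minimize
$\sum_x\pi(x)\lambda(x)$ over probability vectors $\pi$ and numbers $\eta_v(x)\ge0$, the latter
vanishing except on feasible moves out of stations, subject to
\[
 \sum_{x,v}\big(\pi(x)\alpha_v(x)+\eta_v(x)\big)\big(h(T_vx)-h(x)\big)=0
 \quad\text{for all }h:S\to\R .
\]
Let $\theta_0$ be the minimum. If a feasible point has $\pi>0$, then $\alpha+\eta/\pi$ is a
server speed-up with equilibrium $\pi$, and its throughput is the objective value. Such points
are dense among the feasible ones, as we see by mixing with the nominal equilibrium. Hence it
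suffices to show that $\theta_0\le a$.

By duality there is a function $h$ which does not decrease under feasible moves out of stations
and satisfies $\lambda(x)+\sum_v\alpha_v(x)(h(T_vx)-h(x))\ge\theta_0$ for all $x$. Then
$A(t)+h(X(t))-\theta_0t$ is a submartingale under every strategy. For a cycle this gives
$\E A(\tau)\ge\theta_0\tau$.
\end{proof}

\subsection{Corrected departure counters}
\label{sec:Corrected}

To bound the throughput from below, we add to the number of departures a function $H$ of the
state. A feasible move across link $v$ changes the sum by
\[
 \nabla_vH(x)=H(T_vx)-H(x)+1(p(v)=0).
\]
Call link $v$ \emph{active} at $x$ if $p(v)$ is not full, and either $v$ is a source or
$x_v\ge k_v$. Its nominal rate is then $c_v$. We look for an $H$ such that no move decreases the
sum appreciably, while the active links alone give it drift $G$.

The construction is inductive and needs a wider class of networks. A \emph{forest} is defined like
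a merging network, except that any number of vertices may have successor $0$ and that a vertex
without predecessors may be designated a station. In this subsection capacities increase
downstream. The value $G$ of a forest is the sum of the values of its trees. For a vertex $v$ in
a tree with last vertex $r$, put
\[
 \gamma_v=\pr(r\text{ is dry}\mid\text{all links between $v$ and $r$ are open}),
\]
and put $\gamma_0=1$. Then $\gamma_v\le\gamma_{p(v)}$, and $\gamma$ vanishes at the sources.
Weights $\beta_v$ are \emph{admissible} if $\beta_0=1$ and
$0\le\beta_v\le\min\{\gamma_v,\beta_{p(v)}\}$ for all vertices $v$.

We consider a fixed forest with a sequence of dimensionings and of numbers $M_v$, one for each
station, such that
\begin{enumerate}[(S1)]
\item $k_v\le M_v\le s_v/2$ and $M_v\to\infty$;
\item for $u\ne v$, either $M_u=o(M_v)$ or $M_v=o(M_u)$;
\item if $u$ is downstream of $v$ and $M_u=o(M_v)$, then $s_u=o(M_v)$.
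\end{enumerate}
Asymptotic notation refers to this sequence and is uniform in the state.

\begin{lemma}
\label{lem:Drift}
Assume \textup{(S1)--(S3)}. For any admissible weights $\beta$ there is a sequence of functions
$H:S\to\R$ such that
\begin{align}
 \label{eq:H1} \nabla_vH(x)&\ge-o(1) &&\text{for all feasible moves},\\
 \label{eq:H2} \textstyle\sum_{v\text{ active at }x}c_v\nabla_vH(x)&\ge G-o(1),\\
 \label{eq:H3} H(x+e_v)-H(x)&\ge\beta_v-o(1) &&\text{if station $v$ is not full},\\
 \label{eq:H4} \textstyle H(x)-\sum_v\beta_vx_v&=O(\textstyle\max_vM_v).
\end{align}
\end{lemma}

\begin{proof}
We use induction on the number of stations. If there are none, take $H=0$. Otherwise let $g$ be
the station such that $M_v=o(M_g)$ for all other stations $v$. We build one function which works
when $g$ is not full and another which works when $x_g\ge k_g$, and then interpolate.

\emph{Three smaller forests.}
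Let $\cF^+$ consist of the vertices strictly upstream of $g$, with $g$ in the role of the outside
world. Let $\cF^0$ be what remains when $\cF^+$ and $g$ are deleted, and let $\cF^1$ be $\cF^0$
with $g$ put back as a source. These forests have fewer stations and inherit (S1)--(S3). We mark
their quantities by the same superscripts. Put
\[
 q=\pr(g\text{ is wet}),\qquad \kappa=\gamma^0_{p(g)}.
\]
The source $g$ makes the last vertex $r$ of its tree in $\cF^1$ wet, when no other source does,
with probability $\kappa c_g/c_r$. Hence $G^1=G^0+\kappa c_g$. A union bound gives $qc_g\le G^+$.
Conditioning on whether $g$ is wet, we find that
\begin{align}
 \label{eq:SplitG} G&=(1-q)G^0+qG^1\le G^0+\kappa G^+,\\
 \label{eq:SplitGamma} \gamma_v&=(1-q)\gamma^0_v+q\gamma^1_v\le\gamma^0_v \qquad (v\in\cF^0).
\end{align}
Because the links of $\cF^0$ and $\cF^+$ are independent, we also have
\begin{equation}
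 \label{eq:UpGamma}
 \gamma_g=(1-q)\kappa,\qquad \gamma_v\le\kappa\gamma^+_v \quad (v\in\cF^+).
\end{equation}

\emph{Weights on the smaller forests.}
Let $P$ be the set of stations strictly downstream of $g$. On $\cF^0$ let $\beta^*=\gamma^0$ on
$P$ and $\beta^*=\beta$ off $P$. On $\cF^+$ let $\beta^+=\beta/\kappa$, or $\beta^+=0$ if
$\kappa=0$. These weights are admissible by \eqref{eq:SplitGamma} and \eqref{eq:UpGamma}, and
$\kappa\beta^+=\beta$ on $\cF^+$.

Deleting $P$ splits $\cF^0$ into trees $B$. For $v\in B$ and $i=0,1$ we can write
$\gamma^i_v=\sigma^i_B\zeta_v$. Here $\zeta_v$ is the conditional probability that the last
vertex of $B$ is dry, and $\sigma^i_B$ is the conditional probability that no source outside $B$
reaches the end of the route of $v$. The first does not depend on $i$, and the second does not
depend on $v\in B$. Let $\sigma_B=(1-q)\sigma^0_B+q\sigma^1_B$, so that
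$\gamma_v=\sigma_B\zeta_v$. Define $\beta^i=\gamma^i$ on $P$ and
$\beta^i=\beta\sigma^i_B/\sigma_B$ on $B$, the latter read as zero if $\sigma_B=0$, and let
$\beta^1_g=0$. Then $\beta^i\le\gamma^i$ with equality on $P$, and $\beta^i$ increases downstream
within each $B$. So $\beta^i$ is admissible on $\cF^i$. Moreover, on $\cF^0$,
\begin{equation}
 \label{eq:Weights}
 \text{$\beta^*$ and $(1-q)\beta^0+q\beta^1$ are at least $\beta$, with equality off $P$.}
\end{equation}

Let $H^*,H^+,H^0,H^1$ be the functions which the induction hypothesis provides for these four
weights, regarded as functions on $S$. Since $\beta^*_{p(g)}=\beta^0_{p(g)}=\kappa$, a feasible
move across link $g$ has
\begin{equation}
 \label{eq:LinkG}
 \nabla_gH^*\ge\kappa-o(1),\qquad \nabla_gH^0\ge\kappa-o(1).
\end{equation}
This follows from \eqref{eq:H3} if $p(g)\neq0$, and from the definition of $\nabla_g$ if
$p(g)=0$.

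\emph{When $g$ is not full.}
Put $\Hlo=H^*+\kappa(x_g+H^+)$. For a link $v$ of $\cF^0$ we have $\nabla_v\Hlo=\nabla_vH^*$. For
a link $v$ of $\cF^+$ we have $\nabla_v\Hlo=\kappa\nabla_vH^+$, with the right side computed in
$\cF^+$. Also $\nabla_g\Hlo=\nabla_gH^*-\kappa\ge-o(1)$. Thus $\Hlo$ satisfies \eqref{eq:H1}. It
satisfies \eqref{eq:H3} by \eqref{eq:Weights} and because $\kappa\ge\beta_g$. If $x_g<s_g$, then
every link which is active in $\cF^0$ or $\cF^+$ is active in the whole forest. The sum in
\eqref{eq:H2} is then at least $G^0+\kappa G^+-o(1)$, which suffices by \eqref{eq:SplitG}.

\emph{When all servers of $g$ are occupied.}
Put
\[
 \Hhi=(1-q)H^0+qH^1+\beta_gx_g+\sum_{v\in\cF^+}\beta_vx_v .
\]
For a link $v$ of $\cF^0$ we have $\nabla_v\Hhi=(1-q)\nabla_vH^0+q\nabla_vH^1$, and for a link
$v$ of $\cF^+$ we have $\nabla_v\Hhi=\beta_{p(v)}-\beta_v\ge0$. By \eqref{eq:LinkG} and
\eqref{eq:UpGamma},
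\[
 \nabla_g\Hhi\ge(1-q)\kappa+q\nabla_gH^1-\beta_g-o(1)\ge q\nabla_gH^1-o(1).
\]
Thus $\Hhi$ satisfies \eqref{eq:H1}, and it satisfies \eqref{eq:H3} by \eqref{eq:Weights}. If
$x_g\ge k_g$, then link $g$ is active exactly when it is active in $\cF^1$. The sum in
\eqref{eq:H2} is then at least $(1-q)G^0+qG^1-o(1)=G-o(1)$.

\emph{Interpolation.}
The functions $K^{\rm lo}=\Hlo-\kappa x_g$ and $K^{\rm hi}=\Hhi-\beta_gx_g$ do not depend on
$x_g$. By (S3) the coordinates in $P$ are $o(M_g)$. Hence \eqref{eq:Weights} and the induction
hypothesis \eqref{eq:H4} show that both functions equal $\sum_{v\ne g}\beta_vx_v+o(M_g)$. Let
$\chi$ be $0$ on $[0,M_g]$, $1$ on $[2M_g,\infty)$, and linear in between. Define
\[
 H(x)=\sum_{j=0}^{x_g-1}\big[(1-\chi(j))\kappa+\chi(j)\beta_g\big]
      +(1-\chi(x_g))K^{\rm lo}(x)+\chi(x_g)K^{\rm hi}(x).
\]
Then \eqref{eq:H4} holds. One step changes $\chi$ by at most $1/M_g$, while
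$K^{\rm hi}-K^{\rm lo}=o(M_g)$. So for states $x,y$ with $|y_g-x_g|\le1$,
\[
 H(y)-H(x)=(1-\chi(x_g))\big[\Hlo(y)-\Hlo(x)\big]+\chi(x_g)\big[\Hhi(y)-\Hhi(x)\big]+o(1).
\]
This gives \eqref{eq:H1} and \eqref{eq:H3}. It also gives \eqref{eq:H2}, because by (S1),
$\chi(x_g)<1$ implies $x_g<s_g$, and $\chi(x_g)>0$ implies $x_g\ge k_g$.
\end{proof}

\subsection{Flow coupling along a route}

The last tool applies the flow coupling argument of \cite{Leskela} to a piece of one route.

\begin{lemma}
\label{lem:Segment}
Let $v_0,\dots,v_n$ be consecutive vertices of a route, all of capacity at least $c$. Let $D$ be
the set of states in which $v_0$ is full and $p(v_n)$ is not. Then every speed-up satisfies
$J_{v_n}\ge\frac c4\pr(X\in D)$ in equilibrium.
\end{lemma}

\begin{proof}
Start $X$ in equilibrium. Let $f_n(t)$ be a constant plus the number of moves across link $v_n$
up to time $t$, and put $f_{i-1}=f_i+X_{v_i}-s_{v_i}+1$ for $i=n,\dots,1$. Choose the constant so
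large that $f_i(0)\ge0$ for all $i$. A move across link $v_i$ increases $f_i$ by one. No move
decreases any $f_i$, because jobs can enter the route from the side but cannot leave it.

Take an initially empty reference line of $n$ stations with room for one job each. Its links
$0,\dots,n$ have counters $F_0,\dots,F_n$ started at zero, and each feasible move has rate
$c\,1(X\in D)$. Let reference link $i$ and link $v_i$ fire together at the smaller of their
rates, as in the marching soldiers coupling \cite{Chen}.

Suppose that $F\le f$, that $F_i=f_i$, and that reference link $i$ has a nonzero rate. Then
$X\in D$. If $i\ge1$, then $f_{i-1}-f_i\ge F_{i-1}-F_i=1$, so $v_i$ is full. If $i<n$, then
$f_i-f_{i+1}\le F_i-F_{i+1}=0$, so $p(v_i)$ is not full. The cases $i=0$ and $i=n$ of these
statements follow from $X\in D$. Hence $\alpha'_{v_i}(X)\ge c$, and reference link $i$ cannot
fire alone. Therefore $F\le f$ at all times.

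With constant unit rates, the reference line is the open totally asymmetric exclusion process,
whose throughput is $j_n=(n+2)/(4n+2)\ge1/4$ \cite{DEHP}. If we add to $F_n$ a solution of the
Poisson equation of that process, the sum has drift $cj_n1(X\in D)$. So
$\E F_n(t)=cj_n\pr(X\in D)\,t+O(1)$, and the claim follows from $F_n\le f_n$.
\end{proof}

\section{Guaranteed throughput}

\subsection{Large waiting rooms}

Fix a merging network. For $R\ge1$, let $\theta_*(R)$ be the infimum of $\theta(\alpha')$ over
all dimensionings with $s_v\ge Rk_v$ at every station and over all their speed-ups. This is a
bounded increasing function of $R$. Our main theorem identifies its limit.

\begin{theorem}
\label{the:Large}
Every merging network satisfies
\begin{equation}
 \label{eq:Lower}
 \lim_{R\to\infty}\theta_*(R)\ge G .
\end{equation}
A relayed network satisfies $\theta_*(R)\le G$ for all $R\ge1$, even if only server speed-ups are
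allowed. For relayed networks, therefore, $\lim_{R\to\infty}\theta_*(R)=G$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Assume that capacities increase downstream. Take a sequence of dimensionings with $s_v\ge Rk_v$
and $R\to\infty$, and speed-ups whose throughputs $\theta$ tend to the limit in \eqref{eq:Lower}.
Pass to a subsequence along which all ratios $s_u/s_v$ converge in $[0,\infty]$. Label the
stations $1,\dots,n$ so that the labels decrease downstream. Let $\omega\to\infty$ so slowly that
$\omega^n=o(R)$, and that $\omega^ns_u=o(s_v)$ whenever $s_u=o(s_v)$. Put $M_v=s_v\omega^{-v}$.

Then (S1) holds eventually. If $s_u=o(s_v)$, then $s_u=o(M_v)$ and hence $M_u=o(M_v)$. If
$s_u/s_v$ has a limit in $(0,\infty)$ and $u<v$, then $M_v=o(M_u)$. These two observations give
(S2) and (S3).

Let $H$ be given by Lemma~\ref{lem:Drift} with zero weights on all vertices. The drift of $H(X)$
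has mean zero in equilibrium, so
\[
 \theta=\E\sum_v\alpha'_v(X)\nabla_vH(X).
\]
Write $\alpha'_v$ as $c_v1(v\text{ is active})$ plus a remainder. The remainder is nonnegative,
vanishes on infeasible moves, and has mean at most $J_v\le\theta$. By \eqref{eq:H1} and
\eqref{eq:H2} we get $\theta\ge G-o(1)-o(1)\theta$, which proves \eqref{eq:Lower}.
\end{proof}

\begin{proof}[Proof of the upper bound]
By Lemma~\ref{lem:Cycle} it suffices to find, for each $\epsilon>0$, a dimensioning with
$s_v\ge Rk_v$ and a cycle of rate at most $G+\epsilon$. We use induction on the number of
sources.

Among the vertices common to the routes of all sources, let $y$ have the smallest capacity
$c=c_y$. Then $G\le c$, with equality if there is only one source. If $G=c$, take $k_v=1$ and
$s_v=\lceil R\rceil$, wait until a large time $\tau$, and push all jobs out. This works because
$\E A(\tau)\le c\tau+\sum_vs_v$. From now on assume that $G<c$.

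\emph{Splitting the network.}
The junction $w$ closest to the exit has $\bar c_w=c$ and $G_w=G$. Choose a junction $j$ with
$\bar c_j=c$ which has no other such junction upstream. Let $u$ be a relay with $p(u)=j$, and let
$z$ be its predecessor. Let $\cU$ be the network formed by $z$ and the vertices upstream of it,
and let $\cW$ be what remains when $\cU$ and $u$ are deleted. Both are relayed and have fewer
sources. The links between $j$ and $w$ are open with probability one, so
\begin{equation}
 \label{eq:Merge}
 1-G/c=(1-G_u/c)\,(1-G(\cW)/c).
\end{equation}
Both factors are nonnegative, and hence $G_u<c$ and $G(\cW)<c$.

We check that $G(\cU)=G_u$. Let $i$ be the first junction or source met when going upstream from
$u$, so that $G_u=G_i$. Then $\bar c_i<c$, by the choice of $j$ if $i$ is a junction, and because
$\bar c_i=G_u$ if $i$ is a source. As $c_z\le c_u$, the minimum defining $\bar c_i$ is attained
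within $\cU$. So the values of $\bar c$ at and upstream of $i$ are the same in $\cU$ as in the
whole network, and $G(\cU)=G_i=G_u$.

By induction we may dimension $\cU$ and $\cW$ so that they have cycles of rates
$a\le G_u+\epsilon$ and $b\le G(\cW)+\epsilon$. We take $\epsilon$ so small that $a<c$.

\emph{A cycle with an ideal relay.}
Suppose first that $u$ has unlimited room and makes no spontaneous moves. Fix $0<q<a/c$ and a
large time $t$. Repeat the cycle of $\cU$ throughout $[0,t]$, collecting its output at $u$.
Repeat the cycle of $\cW$ until time $(1-q)t$. After that, keep all stations on the route from
$j$ to $y$ full by pushing jobs from $u$ along it, for as long as $u$ has jobs. At time $t$ push
all jobs out.

While these stations are kept full, a vacancy can only arise through a spontaneous move across
link $y$, which has rate at most $c$. By the law of large numbers, the number of jobs taken from
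$u$ by time $(1-q)t+h$ is at most $ch+o(t)$, and the number delivered to $u$ is
$a((1-q)t+h)+o(t)$. Both estimates hold in probability, uniformly in $0\le h\le qt$. The surplus
is at least $(a-cq)t-o(t)$, so with probability tending to one, $u$ never runs out.

On this event no job of $\cW$ enters the filled stations from elsewhere after time $(1-q)t$.
Every route from a source of $\cW$ passes through them, so $\cW$ accepts at most
$\sum_{v\in\cW}s_v$ further jobs. The complementary event contributes $o(t)$ to $\E A(t)$,
because $A(t)$ is at most the Poisson number $Z$ of jobs offered up to time $t$. Therefore
$\E A(t)\le(a+(1-q)b)t+o(t)$. By \eqref{eq:Merge},
\[
 a+(1-a/c)\,b\ \le\ G_u+(1-G_u/c)\,G(\cW)+2\epsilon\ =\ G+2\epsilon .
\]
So we may fix $q$ and $t$ such that $\E A(t)\le(G+3\epsilon)t$.

\emph{Realizing the relay.}
Give $u$ the dimensions $k_u=K$ and $s_u=\lceil R\rceil K$. The probability that it fills up or
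makes a spontaneous move by time $t$ is at most $\pr(Z\ge K)+c_ut\,\E Z/K$. If this happens,
suspend all pushing until time $t$. Otherwise the network behaves as with the ideal relay. Since
$A(t)\le Z$, we obtain a cycle of rate at most $G+4\epsilon$ when $K$ is large. As $\epsilon$ is
arbitrary, this completes the induction.
\end{proof}

\subsection{Arbitrary waiting rooms}

In Theorem~\ref{the:Large} the tree is fixed and the waiting rooms grow. The next result shows
that $G$ gives the right order of magnitude without any limit, and that many-server stations are
not the cause of the loss.

\begin{theorem}
\label{the:Arbitrary}
For every merging network, every dimensioning and every speed-up,
\[
 \theta(\alpha')\ge G/32 .
\]
Conversely, let a relayed network, an integer $s\ge1$ and $\epsilon>0$ be given. Then the relays
can be replaced by chains of stations of the same capacity, which leaves $G$ unchanged, in such a
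way that with $k_v=1$ and $s_v=s$ everywhere, some server speed-up has throughput at most
$G+\epsilon$.
\end{theorem}

\begin{proof}
For the lower bound, assume that capacities increase downstream. For sources $\ell$ and $\ell'$,
let $\ell\wedge\ell'$ be the first common vertex of their routes, and put
$Q(\ell,\ell')=1/c_{\ell\wedge\ell'}$.

Fix a source $\ell$. Cut its route into segments according to the integer $i$ for which
$2^i\le c_v<2^{i+1}$, and let $J(i)$ be the flow across the last link of segment $i$. In any
state, the last segment whose first vertex is full is followed by a vertex which is not full, or
by $0$. So the sets $D$ of Lemma~\ref{lem:Segment} for these segments cover $S$, and
$1\le4\sum_i2^{-i}J(i)$. A source $\ell'$ contributes its flow $J_{\ell'}$ to $J(i)$ only if
$2^{i+1}>c_{\ell\wedge\ell'}$, and the sum of $2^{-i}$ over such $i$ is at most
$4Q(\ell,\ell')$. Hence
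\begin{equation}
 \label{eq:Potential}
 \sum_{\ell'}Q(\ell,\ell')J_{\ell'}\ge\frac1{16}\qquad\text{for every source }\ell .
\end{equation}

Let $I$ be the minimum of $\sum_{\ell,\ell'}Q(\ell,\ell')\nu(\ell)\nu(\ell')$ over probability
vectors $\nu$ on the sources. Lyons' theorem \cite{Lyons} (see also \cite[Thm 4.1]{BPP}) states
that in independent percolation on a finite rooted tree, the probability that some leaf is
connected to the root is at most $2$ divided by the minimum of the same quadratic form for the
kernel $1/\pr(\ell\wedge\ell'\text{ is connected to the root})$. Here that kernel is $c_rQ$, so
$G\le2/I$.

A minimizer $\nu$ satisfies $Q\nu=I$ on its support. For a source $\ell$ outside the support, let
$\ell^*$ be a source in the support whose route joins that of $\ell$ first. Then
$Q(\ell,\ell')\le Q(\ell^*,\ell')$ for all $\ell'$ in the support. Thus $Q\nu\le I$ everywhere.
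Averaging \eqref{eq:Potential} with respect to $\nu$ now gives
$1/16\le I\theta(\alpha')\le2\theta(\alpha')/G$.

For the converse, repeat the proof of the upper bound in Theorem~\ref{the:Large}, with $s_v=s$ in
the case $G=c$. Only the realization of the ideal relay has to be changed. Replace $u$ by a chain
of $K^2$ single-server stations of capacity $c_u$. When the $i$-th job enters the chain, with
$i<K$, push it at once to position $K(K-i)+1$. When a job is needed at $j$, push out the foremost
one. Unless $Z\ge K$ or some job makes $K$ spontaneous moves in the chain by time $t$, the jobs
stay apart, the entrance stays free, and no job leaves spontaneously. The exceptional event has
probability at most $\pr(Z\ge K)+K\pr(Y\ge K)$, where $Y$ is Poisson with mean $c_ut$. This tends
to zero as $K\to\infty$.
\end{proof}

\section{Application: The price of speeding up}

We now compare the guaranteed throughput with the nominal one. For a given network, take the
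supremum of $\theta(\alpha)/\theta(\alpha')$ over all dimensionings with $s_v\ge Rk_v$ and all
speed-ups, and let $R\to\infty$. Let $\rho_m$ be the supremum of this limit over all merging
networks with at most $m$ sources. The ordering of flows in linear networks \cite{Leskela} gives
$\rho_1=1$.

\begin{theorem}
\label{the:Price}
We have $\rho_2=4/3$,
\[
 1+\tfrac14\lfloor\log_2m\rfloor\ \le\ \rho_m\ \le\ 1+\tfrac13\log_2m ,
 \qquad\text{and}\qquad
 \lim_{m\to\infty}\frac{\rho_m}{\log_2m}=\frac14 .
\]
For any network with $m$ sources and any dimensioning,
$\theta(\alpha)/\theta(\alpha')\le32(1+\frac13\log_2m)$. For every $d\ge1$ there is a network with
$2^d$ sources and $k_v=s_v=1$ everywhere which has nominal throughput $1/4$ and a server speed-up
with throughput below $4/(d+8)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
Fix $b\ge1$ and put $\psi(m)=b+\frac b{4b-1}\log_2m$. Let $\phi_v$ be the nominal equilibrium
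flow across link $v$, so that $0<\phi_v\le\bar c_v$, and let $m_v$ be the number of sources whose
routes contain $v$. We show by induction that $G_v\ge\phi_v/\psi(m_v)$. Then
$\theta(\alpha)\le\psi(m)G$, and all the upper bounds follow from Theorems~\ref{the:Large}
and~\ref{the:Arbitrary} by taking $b=1$ or $b$ large.

The claim is clear for sources. At a station $v$, the recursion \eqref{eq:Recursion} combines the
values $G_u$ by the associative operation $x\oplus y=x+y-xy/\bar c_v$, which is increasing on
$[0,\bar c_v]^2$. So it suffices to show that
\[
 \frac{\phi_1}{u_1}\oplus\frac{\phi_2}{u_2}\ \ge\ \frac{\phi_1+\phi_2}{\psi(m_1+m_2)}
\]
when $u_i=\psi(m_i)$ and $\phi_1+\phi_2\le\bar c_v$. The left side increases with $\bar c_v$, so
by scaling we may assume that $\phi_1+\phi_2=\bar c_v=1$. Put
\[
 A=\phi_1u_1+\phi_2u_2,\quad B=\phi_1u_2+\phi_2u_1,\quad \Delta=u_1-u_2,\quad
 \xi=\phi_1\phi_2\le\tfrac14 .
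\]
Then $u_1u_2=AB-\xi\Delta^2$ and
$A-\Delta^2=B+(\phi_1-\phi_2)\Delta-\Delta^2\le B+\frac14-\xi$. Because $B\ge b$, the reciprocal
of the left side is
\[
 \frac{u_1u_2}{B-\xi}\ =\ A+\xi\,\frac{A-\Delta^2}{B-\xi}\ \le\ A+\frac{4b\xi}{4b-1}.
\]
The entropy inequality $4\xi\le-\sum_i\phi_i\log_2\phi_i$ and the concavity of the logarithm
bound this by $b+\frac b{4b-1}\sum_i\phi_i\log_2(m_i/\phi_i)\le\psi(m_1+m_2)$.

\emph{Lower bounds with large waiting rooms.}
Let $\mathcal B_0$ be a single source. Let $\mathcal B_{d+1}$ consist of two copies of
$\mathcal B_d$, each followed by one station, and of a junction fed by these two stations. Give
$\mathcal B_d$ the capacities $c_v=2^{-d}m_v$. This network is relayed. By \eqref{eq:Recursion},
its percolation value $g_d$ satisfies $g_0=1$ and $g_{d+1}=g_d-g_d^2/4$, that is,
\begin{equation}
 \label{eq:Binary}
 \frac1{g_{d+1}}=\frac1{g_d}+\frac1{4-g_d}.
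\end{equation}
Thus $1/g_1=4/3$ and $1/g_d\ge1+d/4$. It remains to show that $\rho_{2^d}\ge1/g_d$.

Fix $0<\delta<1$ and multiply the capacity of each vertex at distance $i$ from $r$ by
$(1-\delta)^i$. The network stays relayed, and the links entering a station $v$ now have total
capacity $(1-\delta)c_v$. Let $\pi_v$ be the nominal equilibrium probability that $v$ is full,
with $\pi_0=0$. For $k_v\le j<s_v$, balancing the transitions of $X_v$ between $j$ and $j+1$
gives
\[
 \pr(X_v=j+1,\ p(v)\text{ is not full})\le(1-\delta)\pr(X_v=j).
\]
Summing over $i\le j<s_v$, we get $\delta\pr(X_v>i)\le\pi_{p(v)}+\pr(X_v=i)$ for
$k_v\le i<s_v$. There are at least $R-1$ such $i$, so $\delta\pi_v\le\pi_{p(v)}+1/(R-1)$.
Working upstream from $r$, we see that all $\pi_v$ tend to zero as $R\to\infty$, uniformly over
the dimensionings. So the nominal throughput tends to the total capacity of the sources. By
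Theorem~\ref{the:Large}, $\rho_{2^d}$ is at least this total divided by $G$, and the ratio tends
to $1/g_d$ as $\delta\to0$.

\emph{Room for one job.}
Take $\mathcal B_d$ with $c_v=2^{-d}m_v$ and halve the capacities of the sources. The percolation
value is now given by \eqref{eq:Binary} started from $g_0=1/2$, so it is strictly less than
$4/(d+8)$. By Theorem~\ref{the:Arbitrary} with $s=1$, we may lengthen the relays so that some
server speed-up $\alpha'$ has throughput below $4/(d+8)$. It remains a server speed-up if we also
halve the nominal capacity of $r$.

To compute the nominal throughput, let $c_v$ denote the capacities before halving, and put
$x_v=1/2$ for the sources and for $v=0$. The nominal rates out of a state $x$ add up to
$\sum_vc_vx_v(1-x_{p(v)})$, and those into $x$ add up to $\sum_vc_v(1-x_v)x_{p(v)}$. The
difference $\sum_vc_v(x_v-x_{p(v)})$ vanishes, because the numbers $c_v$ form a flow. Hence the
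equilibrium is uniform, and the throughput is $\frac12\cdot\frac12=\frac14$.
\end{proof}

\section{Conclusions}

Faster service never lowers the throughput of a line of multi-server queues, but in a tree of
such lines it can cost a factor which is logarithmic in the number of sources, and no more. What
is guaranteed is the percolation value $G$: up to a universal constant for all trees and
dimensionings, and exactly for relayed trees in the limit of large waiting rooms. We have not
determined the exact limit for trees which are not relayed. It is also open how much can be lost
when the speed-ups are bounded, or when each link is merely accelerated by a constant factor, and
what replaces $G$ in networks where streams split and merge again.

\end{document}
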